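# The Price of Fast Block Selection: Sharp Exact Recovery Conditions for Simultaneous BOLS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study noiseless recovery of a block support from multiple measurement vectors by simultaneous block orthogonal least squares (S-BOLS) and its fast version (FS-BOLS). The analysis that introduced them takes the exact recovery condition (ERC) $\gamma<1$ of block orthogonal matching pursuit to hold for both. We determine how far this is true. For orthonormal blocks of length $d\ge2$, the ERC holds for S-BOLS, but the best constant for FS-BOLS is $\sqrt{d/(2d-1)}$. When the block-coherence is at most $\mu_B\le1/(2d)$, the sharp condition for FS-BOLS is $\gamma^2+(d-1)\mu_B\gamma<1$.

We then bound what other accelerations can achieve on orthonormal blocks. Consider continuous rules that score each block from its residual correlation and its projected Gram matrix. If such a rule keeps the ERC and uses fewer than $d(d+1)/2$ fixed linear statistics of that matrix, it can use only the trace. This identifies a rule that needs the same data as FS-BOLS and keeps the full ERC. Finally, a rule that weights the correlation by a positive continuous function of the Gram matrix keeps the ERC for all block lengths if and only if that function is a Stieltjes function.

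## I. Introduction

The multiple measurement vector (MMV) problem asks for a row-sparse matrix $X\in\mathbb R^{N\times E}$, given

$$Y=DX+\Xi,\tag{1}$$

where $D\in\mathbb R^{M\times N}$ is the measurement matrix and $\Xi$ is noise. In the block MMV (BMMV) model, the nonzero rows come in groups of length $d$, as they do for multi-band signals.

Greedy algorithms build the support one block at a time and differ in how they score the candidates. Simultaneous block orthogonal matching pursuit (S-BOMP) uses the correlation with the residual. Lu, Wang and Chen [1] proposed two alternatives based on orthogonal least squares (OLS). S-BOLS uses the decrease of the residual, which depends on the Gram matrix of the projected block. FS-BOLS saves work by keeping only the diagonal of that matrix. Proposition 2 of [1] argues that the two become equivalent as the coherence vanishes.

The basic guarantee for greedy recovery is Tropp's ERC [2]. It requires the least squares coefficients of every wrong atom on the true atoms to have total size $\gamma<1$. The classical conditions based on the mutual incoherence property (MIP) are obtained by bounding $\gamma$.

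The ERC was extended to multiple vectors in [3] and to block OMP in [4]. Soussen, Gribonval, Idier and Herzet [5] proved that it also guarantees OLS when $d=1$, and [6] treats OMP and OLS together for decaying signals. For block OLS, [7] derives sufficient conditions based on the MIP. The data volume analysis in [1, Sec. V-A] starts from the assertion that the ERC of [4] applies to all three algorithms.

To our knowledge, the correct ERC constant has not been determined for either OLS-type algorithm when $d\ge2$. Nor is it known whether block OLS can be accelerated without weakening the condition. We address both questions for noiseless recovery in $k$ iterations, with any number $E$ of measurement vectors. The contributions are as follows.

1. We find the best ERC constants of S-BOLS and FS-BOLS as functions of the block length and the sub-coherence (Table I). For FS-BOLS we also find the exact dependence on the block-coherence when $d\mu_B\le1/2$. Its loss is $(d-1)\mu_B/2$ to first order, which gives an exact rate for the low-coherence equivalence at the level of the ERC.

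2. We prove a lower bound for partial orthogonalization on orthonormal blocks. Suppose a rule agrees with S-BOLS on diagonal Gram matrices and skips the inner products among $p\ge2$ columns. Then its constant is at most $\sqrt{p/(2p-1)}$, and this value is attained.

3. We prove an all-or-nothing law on orthonormal blocks. A continuous rule that keeps the ERC and sees only a proper linear sketch of the Gram matrix depends on that matrix only through its trace. Normalizing by the trace repairs FS-BOLS.

4. We classify the spectral rules that keep the ERC on orthonormal blocks of every length. They are exactly the nonnegative mixtures of S-BOMP and ridge-regularized S-BOLS. In particular, no nonconstant positive polynomial approximation of the inverse Gram matrix qualifies.

**Table I.** Largest $c$ such that $\gamma<c$ guarantees recovery, for $d\ge2$.

| Rule | Orthonormal blocks | Sub-coherence $\nu<1/(d-1)$ |
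|---|---|---|
| S-BOMP (known [3], [4]) | $1$ | $1$ |
| S-BOLS | $1$ | $\sqrt{\dfrac{1-(d-1)\nu}{1+(d-1)\nu}}$ |
| FS-BOLS | $\sqrt{\dfrac{d}{2d-1}}$ | $\left[1+\frac{d-1}{d}\big(1+(d-1)\nu\big)\right]^{-1/2}$ |
| Trace rule (7) | $1$ | $1$ |

Section II fixes the notation and the model, and Section III describes the selection rules. Section IV gives the sharp conditions. Section V treats general accelerations, and Section VI concludes. The proofs are in the Appendix.

## II. Preliminaries

### A. Notations

The $i$-th column block of $D$ is $D_{[i]}\in\mathbb R^{M\times d}$, and the $i$-th row block of $X$ is $X_{<i>}\in\mathbb R^{d\times E}$. For a set $\Theta$ of block indices, $D_\Theta$ collects the corresponding blocks. The orthogonal projection onto their span is $P_\Theta$, and $P_\Theta^\perp=I-P_\Theta$.

We write $\|\cdot\|_2$ for the Euclidean or spectral norm, $\langle A,B\rangle=\operatorname{tr}A^TB$, and $\preceq$ for the positive semidefinite order. We set $\mathcal H=\{H\in\mathbb R^{d\times d}:0\prec H\preceq I\}$.

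### B. BMMV Model

The columns of $D$ have unit norm. The support $\Omega=\{i:X_{<i>}\ne0\}$ has size $k$, and $D_\Omega$ has full column rank. Except in Remark 1, $\Xi=0$.

An algorithm *recovers* $\Omega$ if it selects $\Omega$ in its first $k$ iterations for every $X$ with this support, however ties are broken.

### C. Useful Definitions

**Definition 1** (Block-structure coherence [4]). The block-coherence is $\mu_B=d^{-1}\max_{i\ne j}\|D_{[i]}^TD_{[j]}\|_2$. The sub-coherence $\nu$ is the largest absolute inner product between two distinct columns of one block. We call $D$ *block-orthonormal* if $\nu=0$.

**Definition 2** (ERC constant [2], [4]). For $j\notin\Omega$, write $P_\Omega D_{[j]}=\sum_{i\in\Omega}D_{[i]}C_{ij}$. Set

$$\gamma=\max_{j\notin\Omega}\sum_{i\in\Omega}\|C_{ij}\|_2 .\tag{2}$$

The ERC is $\gamma<1$. We also use $\kappa=\max_{j\notin\Omega}\|P_\Omega D_{[j]}\|_2^2$.

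No rule can have a constant above $1$, since at $\gamma=1$ a wrong block may duplicate a true one.

## III. Joint Block-Sparse Selection Rules

### A. S-BOMP, S-BOLS and FS-BOLS

Let $\Theta$ be the set selected so far and let $R=P_\Theta^\perp Y$ be the residual. For each block put

$$U_i=D_{[i]}^TR,\qquad H_i=D_{[i]}^TP_\Theta^\perp D_{[i]},\qquad K_i=D_{[i]}^TP_\Theta D_{[i]}.\tag{3}$$

Each algorithm adds an index $i\notin\Theta$ that maximizes a score $F_i=F(H_i,U_i)$. The three scores are

$$F^{\rm BOMP}=\|U\|_F^2,\qquad F^{\rm BOLS}=\langle U,H^{-1}U\rangle,\qquad F^{\rm FS}=\langle U,\operatorname{diag}(H)^{-1}U\rangle.\tag{4}$$

The second is the decrease of $\|R\|_F^2$, so it is Algorithm 1 of [1]. We do not use the diagonal reformulation in [1, Proposition 1], which differs from it when $H$ is not diagonal. The third score is Algorithm 2 of [1].

### B. General Rules

Partition the $d$ columns of a block into $p$ nonempty groups. Let $\mathcal E_p(H)$ be $H$ with all entries between different groups set to zero. The *$p$-group rule* is

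$$F^{(p)}=\langle U,\mathcal E_p(H)^{-1}U\rangle.\tag{5}$$

It is S-BOLS for $p=1$ and FS-BOLS for $p=d$.

**Definition 3.** A *rule* is a continuous function $F:\mathcal H\times\mathbb R^{d\times E}\to\mathbb R$. It is *ERC-preserving* if it recovers $\Omega$ whenever $D$ is block-orthonormal and $\gamma<1$.

Under these two conditions, $H_i\in\mathcal H$ for all $\Theta\subsetneq\Omega$ and $i\notin\Theta$. For true blocks this follows from the rank assumption. For wrong blocks it follows from $\kappa\le\gamma^2$, shown in Lemma 2. Rules given by explicit formulas are also used when $\nu>0$.

## IV. Performance Guarantees

### A. Some Useful Lemmas

Fix $\Theta\subsetneq\Omega$ and $j\notin\Omega$, and write $C_i=C_{ij}$ and $c_i=\|C_i\|_2$. We assume $\gamma>0$, since otherwise every wrong block is orthogonal to the data. For symmetric matrices $\Phi=(\Phi_i)_{i\in\Omega}$, define

$$\mathcal T(\Phi)=\gamma\sum_{i\in\Omega:\,c_i>0}c_i^{-1}C_i^T\Phi_iC_i .$$

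**Lemma 1.** *(a) We have*

$$U_j=\sum_{i\in\Omega\setminus\Theta}C_i^TU_i,\qquad P_\Theta D_{[j]}=\sum_{i\in\Omega}P_\Theta D_{[i]}C_i,\qquad \mathcal T(I)\preceq\gamma^2I,\qquad K_j\preceq\mathcal T(K).$$

*(b) Let $\Phi_i\succeq0$ for $i\in\Theta$. For $i\in(\Omega\setminus\Theta)\cup\{j\}$, let $\Phi_i\succ0$ and $F_i=\langle U_i,\Phi_i^{-1}U_i\rangle$. If $\mathcal T(\Phi)\preceq\eta^2\Phi_j$ with $\eta>0$, then*

$$F_j\le\frac{\eta^2}{\gamma}\sum_{i\in\Omega\setminus\Theta}c_iF_i\le\eta^2\max_{i\in\Omega\setminus\Theta}F_i .$$

**Lemma 2.** *Every $Z\succeq0$ satisfies $\mathcal E_p(Z)\succeq Z/p$. Moreover,*

$$\kappa\le\min\big\{d\mu_B\gamma,\ (1+(d-1)\nu)\gamma^2\big\}.$$

*Proof:* See Appendix A for both lemmas. The first claim of Lemma 2 is the known pinching inequality [8].

### B. Main Recovery Conditions

**Theorem 1.** *Suppose that the columns within each group are orthonormal, which is automatic if $p=d$ or $\nu=0$. If*

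$$\gamma^2+\Big(1-\frac1p\Big)\kappa<1,\tag{6}$$

*then the $p$-group rule recovers $\Omega$. At every iteration, each wrong score is at most $\eta^2$ times the largest true score, where $\eta^2=\gamma^2/\big(1-(1-1/p)\kappa\big)<1$.*

*Proof:* See Appendix B.

For $p=1$, this extends the theorem of [5] to orthonormal blocks and multiple vectors. For $p=d$, Lemma 2 shows that FS-BOLS succeeds if

$$\gamma^2+(d-1)\mu_B\gamma<1,\qquad\text{or if}\qquad \nu=0\ \text{ and }\ \gamma<\sqrt{\frac d{2d-1}} .$$

Both conditions reduce to $\gamma<1$ when $d=1$.

**Remark 1.** The square root of (5) is a norm in $U$, so the usual argument [9] handles noise. Let $F^{\rm s}_i$ and $F^{\rm n}_i$ be the scores of the signal and noise parts of $Y$. Under (6), the next selection is correct whenever

$$(1-\eta)\max_{i\in\Omega\setminus\Theta}\sqrt{F_i^{\rm s}}>2\max_{i\notin\Theta}\sqrt{F_i^{\rm n}}.$$

The next theorem shows that the conditions above cannot be improved, even by changing the rule.

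**Theorem 2.** *Let $2\le p\le d$ and $0<\gamma<1$. Let $F$ be a rule that equals $F^{\rm BOLS}$ on diagonal $H$ and does not depend on the off-diagonal entries $H_{ab}$ with $a,b\le p$. In each case below, there are a block-orthonormal $D$ and a support with ERC constant $\gamma$ on which $F$ selects a wrong block for a nonempty open set of signals.*

*(a) $\gamma>\sqrt{p/(2p-1)}$. Here $k=2$, and the two signal blocks may decay arbitrarily fast.*

*(b) $\gamma^2+(1-1/p)\rho\gamma>1$ for some $\rho\in(0,1/2]$. Here $d\mu_B\le\rho$ and $k\le2+4/\rho$.*

*Proof:* See Appendix C.

The $p$-group rule satisfies the hypotheses when the first $p$ columns lie in different groups. Theorems 1 and 2 therefore match. Skipping a single inner product already lowers the constant from $1$ to at most $\sqrt{2/3}$.

For FS-BOLS with block-coherence at most $\mu_B\le1/(2d)$, the exact constant is

$$\sqrt{1+\theta^2}-\theta,\qquad \theta=\frac{(d-1)\mu_B}{2}.$$

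It tends to $1$ with the coherence, in line with [1, Proposition 2], but it is below $1$ at every positive coherence.

**Remark 2.** The loss also occurs for asymptotically optimal coherence, the setting of that proposition. For a prime $q\equiv1\pmod4$, there is a real equiangular tight frame $A$ of size $\frac{q+1}2\times(q+1)$ with coherence $\rho=q^{-1/2}$ [10]. Take the orthogonal direct sum of $A\otimes I_d$ and the square matrix constructed for Theorem 2(b). The latter has only $O(\sqrt q)$ blocks. Hence $M/N\to1/2$, and $\mu_B$ is within a factor $1+o(1)$ of the lower bound $\sqrt{(N-M)/(dM(N-d))}$ for orthonormal blocks [11].

**Corollary 1.** *Let $d\ge2$ and $(d-1)\nu<1$. Among matrices with sub-coherence at most $\nu$, the constants for S-BOLS and FS-BOLS in the last column of Table I are sufficient and cannot be increased.*

S-BOLS depends only on the spans of the blocks, so its constant returns to $1$ if $\gamma$ is computed after orthonormalizing each block. For FS-BOLS, orthonormalization does not remove the loss. A bounded loss in $\gamma$ can also cause an unbounded loss in sparsity.

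**Corollary 2.** *For all $d,k\ge2$, there is a block-orthonormal $D$ with $M<N$ on which S-BOMP and S-BOLS recover every support of size at most $k$, while FS-BOLS fails on a support of size $2$.*

*Proof:* See Appendix D for both corollaries.

These examples concern the ERC itself. They do not contradict the more restrictive MIP bound of [4], which [1] also uses.

## V. Limits of Acceleration

Theorem 2 assumes that the rule imitates S-BOLS on diagonal matrices. We now drop that assumption. The main tool is an inequality that every ERC-preserving rule must satisfy.

**Lemma 3.** *Let $F$ be ERC-preserving and $Z\in\mathbb R^{d\times E}$. For $i=1,\dots,n$, let $\chi_i,C_i,A_i\in\mathbb R^{d\times d}$ satisfy $\|\chi_i\|_2<1$ and $\sum_i\|C_i\|_2\le1$. Put $\chi=\sum_i\chi_iC_i$. Then*

$$F\Big(I-\chi^T\chi,\ \sum_iC_i^TA_iZ\Big)\le\max_iF\big(I-\chi_i^T\chi_i,\ A_iZ\big).$$

*Proof:* See Appendix E.

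### A. Rules That Read Part of the Gram Matrix

Call a rule *sketched* if it depends on $H$ only through fewer than $d(d+1)/2$ fixed linear functionals. This covers diagonal and banded approximations, partial orthogonalization, and fixed low-dimensional probes of $H$.

**Theorem 3.** *Let $d\ge2$. Every sketched ERC-preserving rule satisfies*

$$F(H,U)=F\Big(\frac{\operatorname{tr}H}{d}I,\ OU\Big)$$

*for all $H\in\mathcal H$, all $U$, and all orthogonal $O\in\mathbb R^{d\times d}$.*

*Proof:* See Appendix F.

Thus no sketched ERC-preserving rule can give different weights to different directions within a block. Among quadratic rules, the surviving ones can be listed completely. Put $x(H)=\sqrt{1-\operatorname{tr}H/d}$.

**Theorem 4.** *(a) Let $d\ge1$, and let $\psi:[0,1)\to(0,\infty)$ be concave and nonincreasing. The rule $F=\|U\|_F^2/\psi(x(H))^2$ recovers $\Omega$ whenever $\gamma<1$, for any sub-coherence.*

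*(b) Let $d\ge2$. Every sketched ERC-preserving rule of the form $\langle U,W(H)U\rangle$ with $W(H)\succ0$ is one of the rules in (a).*

*Proof:* See Appendix G.

The choice $\psi=1$ is S-BOMP. The choice $\psi(x)=\sqrt{1-x^2}$ gives the *trace rule*

$$F_i^{\rm tr}=\frac{d\,\|D_{[i]}^TR\|_F^2}{\|P_\Theta^\perp D_{[i]}\|_F^2}.\tag{7}$$

It needs only the correlations and projected column norms that FS-BOLS already computes, and it is OLS when $d=1$. By Theorem 3, it is the only sketched ERC-preserving rule that equals $F^{\rm BOLS}$ whenever $H$ is a multiple of the identity. FS-BOLS is therefore repaired by averaging the squared column norms before dividing.

### B. Rules That Approximate the Inverse

Another way to save work is to replace $H^{-1}$ by a cheaper matrix function $w(H)$.

**Theorem 5.** *Fix $E\ge1$, and let $w:(0,1]\to(0,\infty)$ be continuous. The rule $\langle U,w(H)U\rangle$ is ERC-preserving for every block length if and only if $w$ is a Stieltjes function, that is,*

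$$w(h)=a+\int_{[0,\infty)}\frac{d\pi(s)}{h+s},\tag{8}$$

*where $a\ge0$ and $\pi$ is a nonnegative measure with $\int(1+s)^{-1}d\pi(s)<\infty$.*

*Proof:* See Appendix H.

The score $\langle U,(H+sI)^{-1}U\rangle$ is the decrease of the residual power, net of a ridge penalty $s$ on the new coefficients. So (8) describes the mixtures of S-BOMP and ridge-regularized S-BOLS. When $w(1)=1$, it says that $w(H)^{-1}$ is a Kubo–Ando mean [12] of $I$ and $H$. The link between matrix Jensen inequalities and such representations is classical [13].

A Stieltjes function is analytic on $(0,\infty)$ and bounded at infinity, so it is a polynomial only if it is constant. Hence every truncated Neumann series $\sum_{l=0}^m(I-H)^l$ with $m\ge1$ loses the ERC at some block length.

The restriction (8) is a block phenomenon. For $d=1$, Theorem 4(a) with $\psi(x)=\sqrt{1-x^4}$ admits the weight $1/(h(2-h))$, which is not a Stieltjes function.

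## VI. Conclusions

For orthonormal blocks, S-BOLS inherits the ERC of S-BOMP, while FS-BOLS with $d\ge2$ does not. We have found the exact loss, both without a coherence constraint and for $d\mu_B\le1/2$. Among rules that sketch the projected Gram matrix, only those based on its trace can avoid a loss. Among positive spectral weights, only Stieltjes functions avoid it for all block lengths.

Two questions remain open here. One is the exact constant of FS-BOLS when $1/2<d\mu_B<1$. The other is the classification of spectral weights at a fixed block length $d\ge2$.

## Appendix

### A. Proofs of Lemmas 1 and 2

The residual lies in the span of $D_\Omega$, and $U_i=0$ for $i\in\Theta$. Also $P_\Theta=P_\Theta P_\Omega$. Definition 2 then gives the two identities in Lemma 1(a).

Since $C_i^TC_i\preceq c_i^2I$, we have $\mathcal T(I)\preceq\gamma^2I$. By Cauchy–Schwarz, for every vector $v$,

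$$v^TK_jv=\Big\|\sum_iP_\Theta D_{[i]}C_iv\Big\|_2^2\le\gamma\sum_ic_i^{-1}\|P_\Theta D_{[i]}C_iv\|_2^2=v^T\mathcal T(K)v,$$

where terms with $c_i=0$ are omitted.

For (b), use $\langle U,\Phi^{-1}U\rangle=\max_V\{2\langle V,U\rangle-\langle V,\Phi V\rangle\}$. For every $V$,

$$2\langle V,U_j\rangle-\langle V,\Phi_jV\rangle\le\sum_{i\in\Omega\setminus\Theta}\Big[2\langle C_iV,U_i\rangle-\frac{\gamma}{\eta^2c_i}\langle C_iV,\Phi_iC_iV\rangle\Big]\le\sum_{i\in\Omega\setminus\Theta}\frac{\eta^2c_i}{\gamma}F_i .$$

For Lemma 2, split $v=\sum_{g=1}^pv_g$ according to the groups. Then

$$\|Z^{1/2}v\|_2^2\le p\sum_g\|Z^{1/2}v_g\|_2^2=p\,v^T\mathcal E_p(Z)v.$$

Next, $D_{[j]}^TP_\Omega D_{[j]}=\sum_iD_{[j]}^TD_{[i]}C_i$ has norm at most $d\mu_B\gamma$. Finally, Geršgorin's theorem gives $\|D_{[i]}\|_2^2\le1+(d-1)\nu$, and $\|P_\Omega D_{[j]}\|_2\le\sum_i\|D_{[i]}\|_2c_i$. ∎

### B. Proof of Theorem 1

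Suppose the current set satisfies $\Theta\subsetneq\Omega$. Put $\Phi_i=\mathcal E_p(H_i)=I-\mathcal E_p(K_i)$. This matrix is positive definite for $i\in\Omega\setminus\Theta$ and zero for $i\in\Theta$.

Lemma 2 gives $\Phi_i\preceq I-K_i/p$. By Lemma 1(a),

$$0\preceq\mathcal T(\Phi)\preceq\gamma^2I-K_j/p .$$

Now apply the pinching inequality to $\kappa I-K_j\succeq0$. With $b=1-(1-1/p)\kappa$, it gives

$$\Phi_j=(1-\kappa)I+\mathcal E_p(\kappa I-K_j)\succeq bI-K_j/p .$$

Condition (6) says $b>\gamma^2$. The two displays therefore imply $\Phi_j\succ0$, and with $\eta^2=\gamma^2/b<1$,

$$\eta^2\Phi_j\succeq\gamma^2I-\eta^2K_j/p\succeq\gamma^2I-K_j/p\succeq\mathcal T(\Phi).$$

Lemma 1(b) gives the claimed ratio of scores. The residual is a nonzero matrix with columns in the span of $D_\Omega$, so some true score is positive. The next index is therefore correct, and induction finishes the proof. ∎

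### C. Proof of Theorem 2

*The construction.* Let $a_0,a_1,\dots,a_k$ be linearly independent unit vectors, chosen below. Let $f\in\mathbb R^d$ have its first $p$ entries equal to $p^{-1/2}$ and the others zero, and let $e$ be the first coordinate vector. Set

$$D_{[i]}=a_if^T+B_i\quad(1\le i\le k),\qquad D_{[0]}=a_0e^T+B_0.$$

Here $B_i^TB_i=I-ff^T$ for $i\ge1$ and $B_0^TB_0=I-ee^T$. The ranges of the $B_i$ are orthogonal to each other and to all the $a_l$. The matrix $D$ is block-orthonormal and can be taken square. Moreover, $\|D_{[i]}^TD_{[l]}\|_2=|\langle a_i,a_l\rangle|$ for $i\ne l$.

Take $\Omega=\{1,\dots,k\}$. If $P_\Omega a_0=\sum_i\alpha_ia_i$, then $C_{i0}=\alpha_ife^T$, so the ERC constant is $\sum_i|\alpha_i|$.

Let $X_{<i>}=x_ifv^T$ for a unit vector $v\in\mathbb R^E$. Then $R=rv^T$ with $r=P_\Theta^\perp\sum_ix_ia_i$. Writing $t_i=\|P_\Theta a_i\|_2^2$, we have $H_i=I-t_iff^T$ for $i\in\Omega\setminus\Theta$ and $H_0=I-t_0ee^T$. The hypotheses on $F$ force

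$$F_i=\frac{\langle a_i,r\rangle^2}{1-t_i/p},\qquad F_0=\frac{\langle a_0,r\rangle^2}{1-t_0}.\tag{9}$$

All comparisons below are strict, so the failure persists in a neighborhood of $X$.

*Part (a).* Take $\langle a_1,a_2\rangle=\sqrt t$ with $0<t<1$. Let $a_0=\gamma a_2+z$ with $z\perp a_1,a_2$. If $x_1/x_2$ is large, block 1 is selected first. At the second iteration, $t_2=t$ and $t_0=\gamma^2t$, so

$$\frac{F_0}{F_2}=\frac{\gamma^2(1-t/p)}{1-\gamma^2t}.\tag{10}$$

This exceeds $1$ exactly when $\gamma^2+(1-1/p)\gamma^2t>1$. Under (a), that holds for $t$ close to $1$.

*Part (b).* The hypothesis gives $\gamma^2+\gamma/2>1$, so $\gamma>3/4$. Choose $t\in(\rho,\rho/\gamma)$ with $\gamma^2+(1-1/p)\gamma^2t>1$. Then $t<2/3$ and $t<2\rho$. Put

$$m=\lceil2/\rho\rceil,\qquad n=1+\lceil(1-t)/t\rceil,\qquad k=m+n\le2+4/\rho .$$

Since $(1-t)/t>1/2$, we have $0\le t-(1-t)/(n-1)\le t/2<\rho$.

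Let $a_1,\dots,a_m$ be orthonormal and $\bar a=m^{-1/2}\sum_{l\le m}a_l$. Choose unit vectors $b_1,\dots,b_n$ orthogonal to them, with mutual inner products $-\delta$, where $\delta$ is slightly less than $1/(n-1)$. These vectors are linearly independent. Define

$$a_{m+l}=\sqrt t\,\bar a+\sqrt{1-t}\,b_l,\qquad a_0=\frac\gamma n\sum_{l=1}^na_{m+l}+z,$$

where $z\perp a_1,\dots,a_k$ makes $a_0$ a unit vector. The ERC constant is $\gamma$.

Put $\beta=(1-t)(1-(n-1)\delta)>0$. The nonzero inner products between distinct vectors take the values

$$\sqrt{t/m},\qquad \gamma\sqrt{t/m},\qquad t-(1-t)\delta,\qquad \gamma t+\gamma\beta/n .$$

All are less than $\rho$ in absolute value when $\delta$ is close enough to $1/(n-1)$. Hence $d\mu_B\le\rho$.

Take $x_l=L^{m+1-l}$ for $l\le m$ and $x_l=1$ for $l>m$. Suppose blocks $1,\dots,l-1$ have been selected, with $l\le m$. Then $r/x_l\to a_l$ as $L\to\infty$. By (9), $F_l/x_l^2\to1$, while every other score divided by $x_l^2$ has limit at most $t/(m(1-t))<1$. So for large $L$, blocks $1,\dots,m$ are selected first.

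At that point $r=\sqrt{1-t}\sum_lb_l$. Thus $\langle a_{m+l},r\rangle=\beta$ for every $l$, and $\langle a_0,r\rangle=\gamma\beta$. Also $t_{m+l}=t$ and $t_0=\gamma^2t$. The ratio of the wrong score to each true score is again (10), which exceeds $1$. ∎

### D. Proofs of Corollaries 1 and 2

Put $\Lambda=1+(d-1)\nu$, $\lambda=1-(d-1)\nu$ and $f=d^{-1/2}(1,\dots,1)^T$.

*FS-BOLS.* Sufficiency follows from Theorem 1 and $\kappa\le\Lambda\gamma^2$.

For sharpness, modify the construction for Theorem 2(a) with $p=d$. Use true blocks $D_{[i]}=\sqrt\Lambda\,a_if^T+B_i$ with $B_i^TB_i=(1-\nu)(I-ff^T)$, and let $a_0=\gamma\sqrt\Lambda\,a_2+z$. The true blocks have unit columns and sub-coherence $\nu$, and the ERC constant is $\gamma$.

This requires $\gamma^2\Lambda<1$. That holds for $\gamma$ slightly above the stated constant, because $\Lambda<d$. Block 1 is again selected first, and (10) becomes

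$$\frac{F_0}{F_2}=\frac{\gamma^2(1-\Lambda t/d)}{1-\gamma^2\Lambda t}.$$

If $\gamma^2\big(1+(1-1/d)\Lambda\big)>1$, this exceeds $1$ for $t$ close to $1$.

*S-BOLS.* Geršgorin's theorem gives $\lambda I\preceq H_i+K_i\preceq\Lambda I$. If $\eta^2=\Lambda\gamma^2/\lambda<1$, then $H_j\succeq(\lambda-\kappa)I\succ0$ and

$$\mathcal T(H)\preceq\Lambda\gamma^2I-K_j\preceq\eta^2(\lambda I-K_j)\preceq\eta^2H_j .$$

Lemma 1(b) gives recovery.

For sharpness, let $\gamma=\sqrt{\lambda/\Lambda}$ and $\Omega=\{1\}$. Let $D_{[1]}$ have Gram matrix $(1-\nu)I+d\nu ff^T$. Put $D_{[0]}=\gamma D_{[1]}ff^T+B$, where $B^TD_{[1]}=0$ and $B^TB=(1+\nu)(I-ff^T)$. The Gram matrix of $D_{[0]}$ is $(1+\nu)I-d\nu ff^T$, so it also has unit columns and sub-coherence $\nu$. Since $D_{[0]}f=\gamma D_{[1]}f$, both blocks fit $Y=D_{[1]}fv^T$ exactly, and the wrong block ties with the true one.

*Corollary 2.* Take the three-block matrix of Theorem 2(a) with $p=d$, and put $\tau=\sqrt t$. The supports $\{1,2\}$, $\{0,2\}$ and $\{0,1\}$ have ERC constants

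$$\gamma,\qquad \tau,\qquad \frac{\gamma+\tau}{1+\gamma\tau},$$

all less than $1$. Single blocks also satisfy the ERC.

Form the orthogonal direct sum with $A\otimes I_d$, where $A$ consists of the $2k+1$ unit vertices of a regular simplex in $\mathbb R^{2k}$. The coherence of $A$ is $1/(2k)$, so it satisfies the ERC on all supports of size at most $k$ [2]. The direct sum therefore does too, and it has $M<N$. Theorems 1 and 4(a) give recovery by S-BOLS and S-BOMP, while the failure of FS-BOLS is unchanged. ∎

### E. Proof of Lemma 3

First let $\|C\|_2<1$ and $U\ne0$. Consider a true block $[I;0]$, a wrong block $[C;(I-C^TC)^{1/2}]$ and the signal $U$. The ERC holds, so

$$F(I,C^TU)<F(I,U).\tag{11}$$

By continuity, it suffices to prove the lemma when $\sum_i\|C_i\|_2<1$, $Z\ne0$ and every $A_i$ is invertible. Put $H_i=I-\chi_i^T\chi_i$. Work in $n+2$ orthogonal copies of $\mathbb R^d$, with isometric embeddings $J_\star,J_1,\dots,J_n,J_0$. Define

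$$D_{[\star]}=J_\star,\qquad D_{[i]}=J_\star\chi_i+J_iH_i^{1/2},\qquad D_{[0]}=B+J_0(I-B^TB)^{1/2},$$

where $B=\sum_iD_{[i]}C_i$ has norm less than $1$. This matrix is block-orthonormal. The support $\Omega=\{\star,1,\dots,n\}$ has full column rank and $\gamma=\sum_i\|C_i\|_2<1$.

Take $X_{<\star>}=LZ$ and $X_{<i>}=H_i^{-1}A_iZ$, and write $\chi_0=\chi$. At the first iteration, all Gram matrices equal $I$. The correlations are

$$(LI+G_\star)Z\quad\text{for block }\star,\qquad (L\chi_i^T+G_i)Z\quad\text{for }0\le i\le n,$$

where the $d\times d$ matrices $G_\star,G_i$ do not depend on $L$. As $L\to\infty$, the matrix $(L\chi_i^T+G_i)(LI+G_\star)^{-1}$ tends to $\chi_i^T$, whose norm is less than $1$. By (11), block $\star$ is selected first for large $L$.

At the second iteration, the true block $i$ presents the pair $(H_i,A_iZ)$. The wrong block presents $(I-\chi^T\chi,\sum_iC_i^TA_iZ)$. The rule must select a true block, which proves the inequality. ∎

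### F. Proof of Theorem 3

Apply Lemma 3 with $n=1$, $\chi_1=(I-H)^{1/2}$, $A_1=I$ and $C_1=O$ orthogonal. Repeating with $O^T$ gives the reverse inequality. Hence

$$F(O^THO,O^TU)=F(H,U).\tag{12}$$

Call a symmetric matrix $V$ *invisible* if $F(H+sV,U)=F(H,U)$ for all $U$, whenever $H$ and $H+sV$ lie in $\mathcal H$.

The invisible matrices form a linear space $\mathcal N$. Indeed, an interior segment of $\mathcal H$ parallel to $V_1+V_2$ can be replaced by an interior staircase with steps parallel to $V_1$ and $V_2$. Boundary points then follow by continuity. By (12), $\mathcal N$ is invariant under orthogonal conjugation. It is nonzero, since it contains the kernel of the sketch.

*Case 1: $\mathcal N$ contains a nonscalar matrix.* Diagonalize this matrix, exchange two unequal eigenvalues, and subtract. This shows that $\operatorname{diag}(1,-1,0,\dots,0)\in\mathcal N$. Its conjugates span all traceless symmetric matrices, so $F(H,U)=F(d^{-1}(\operatorname{tr}H)I,U)$.

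*Case 2: $I\in\mathcal N$.* Fix $U$ and put $\varphi(\chi)=F(I-\chi^T\chi,U)$. Apply Lemma 3 with $A_i=I$ and $C_i=c_iI$, where $c_i\ge0$ and $\sum_ic_i=1$. It gives

$$\varphi\Big(\sum_ic_i\chi_i\Big)\le\max_i\varphi(\chi_i).$$

Since $\varphi$ is even, $\varphi(0)\le\varphi(\chi)$. By the singular value decomposition, a matrix $\chi$ of norm $s<1$ is a convex combination of matrices $sO$ with $O$ orthogonal. Therefore

$$\varphi(\chi)\le F\big((1-s^2)I,U\big)=F(I,U)=\varphi(0).$$

So $F$ does not depend on $H$ at all.

In both cases $F(H,U)=F(d^{-1}(\operatorname{tr}H)I,U)$. Applying (12) to this scalar matrix completes the proof. ∎

### G. Proof of Theorem 4

(a) Put $x_i=x(H_i)=\|P_\Theta D_{[i]}\|_F/\sqrt d$. Then $x_i=1$ for $i\in\Theta$ and $x_i<1$ for $i\in\Omega\setminus\Theta$. Setting $\psi(1)=0$ keeps $\psi$ concave and nonincreasing.

Let $\gamma_j=\sum_ic_i$, which we may assume positive. Lemma 1(a) gives $x_j\le\sum_ic_ix_i\le\gamma<1$. Hence

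$$\psi(x_j)\ge\psi\Big(\sum_i\frac{c_i}{\gamma_j}x_i\Big)\ge\sum_i\frac{c_i}{\gamma_j}\psi(x_i).$$

Let $F_{\max}$ be the largest true score. Then

$$\|U_j\|_F\le\sum_{i\in\Omega\setminus\Theta}c_i\psi(x_i)\sqrt{F_{\max}}\le\gamma\,\psi(x_j)\sqrt{F_{\max}} .$$

Thus $F_j\le\gamma^2F_{\max}$, and recovery follows as in Appendix B.

(b) By Theorem 3, $W(H)$ depends only on $\operatorname{tr}H$ and commutes with every orthogonal matrix. So $W(H)=\psi(x(H))^{-2}I$ for a positive continuous function $\psi$.

Extend $\psi$ evenly to $(-1,1)$. Apply Lemma 3 with $\chi_i=x_iI$, $C_i=I/2$ and $A_i=\psi(x_i)I$ for $i=1,2$. It gives

$$\frac{\psi(x_1)+\psi(x_2)}2\le\psi\Big(\frac{x_1+x_2}2\Big).$$

So $\psi$ is concave and even, and hence nonincreasing on $[0,1)$. ∎

### H. Proof of Theorem 5

*Sufficiency.* For $s\ge0$, put $\Phi_i=H_i+sI=(1+s)I-K_i$. Since $\gamma<1$, Lemma 1(a) gives

$$\mathcal T(\Phi)\preceq\gamma^2(1+s)I-K_j\preceq\gamma^2\Phi_j .$$

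Lemma 1(b) then yields $F_j\le\gamma\sum_{i\in\Omega\setminus\Theta}c_iF_i$ for the weight $(h+s)^{-1}$. Taking $\Phi_i=I$ yields the same inequality for the constant weight.

This inequality is linear in the weight, so it holds for every mixture (8). Hence each wrong score is at most $\gamma^2$ times the largest true score.

*Necessity.* Put $g(x)=1/w(1-x^2)$ on $(-1,1)$. We first show that $g$ is operator concave.

Let $S$ and $T$ be real symmetric $m\times m$ matrices of norm less than $1$, and let $y\in\mathbb R^m$ be nonzero. Use block length $d=2m$ and set

$$\chi_1=S\oplus T,\qquad \chi_2=T\oplus S,\qquad C_1=C_2=I/2,\qquad z=\begin{pmatrix}y\\y\end{pmatrix}.$$

Apply Lemma 3 with $A_i=g(\chi_i)$ and $Z=zv^T$, where $v\in\mathbb R^E$ is a unit vector. Both scores on the right side of the lemma equal

$$\sigma=y^T\big(g(S)+g(T)\big)y>0.$$

The score on the left is $u^Tg(\chi)^{-1}u$, where $u=\frac12\big(g(\chi_1)+g(\chi_2)\big)z$. Note that $z^Tu=\sigma$. By Cauchy–Schwarz,

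$$\sigma\ge u^Tg(\chi)^{-1}u\ge\frac{(z^Tu)^2}{z^Tg(\chi)z}=\frac{\sigma^2}{2\,y^Tg\big(\frac{S+T}2\big)y}.$$

Therefore $g\big(\frac{S+T}2\big)\succeq\frac12\big(g(S)+g(T)\big)$. Writing complex matrices as real matrices of twice the size extends this to Hermitian $S$ and $T$. By continuity, $g$ is operator concave.

The Kraus representation [14, Theorem V.4.6] states that an operator concave function on $(-1,1)$ has the form

$$g(x)=g(0)+g'(0)x-\int_{-1}^1\frac{x^2}{1-\xi x}\,d\tau(\xi)$$

for a finite nonnegative measure $\tau$. Our $g$ is even. Averaging over $\pm x$ and substituting $h=1-x^2$ gives

$$\frac1{w(h)}=g(0)+\int_{-1}^1\frac{h-1}{\xi^2h+1-\xi^2}\,d\tau(\xi),\qquad0<h\le1 .$$

Each integrand is a real Möbius function of $h$ with determinant $1$ and no pole outside $(-\infty,0]$. So the right side is holomorphic on $\mathbb C\setminus(-\infty,0]$ and has nonnegative imaginary part in the upper half-plane. It is nondecreasing on $(0,\infty)$ and positive on $(0,1]$, hence positive on $(0,\infty)$ with a finite limit at $0$.

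A function with these properties is a complete Bernstein function [15, Theorem 6.2]. The reciprocal of a nonzero complete Bernstein function has the form (8) [15, Theorem 7.3]. ∎

## References

[1] L. Lu, Z. Wang, and S. Chen, "Joint block-sparse recovery using simultaneous BOMP/BOLS," arXiv preprint, Apr. 2023.

[2] J. A. Tropp, "Greed is good: Algorithmic results for sparse approximation," *IEEE Trans. Inf. Theory*, vol. 50, no. 10, 2004.

[3] J. Chen and X. Huo, "Theoretical results on sparse representations of multiple-measurement vectors," *IEEE Trans. Signal Process.*, vol. 54, no. 12, 2006.

[4] Y. C. Eldar, P. Kuppinger, and H. Bölcskei, "Block-sparse signals: Uncertainty relations and efficient recovery," *IEEE Trans. Signal Process.*, vol. 58, no. 6, 2010.

[5] C. Soussen, R. Gribonval, J. Idier, and C. Herzet, "Joint k-step analysis of orthogonal matching pursuit and orthogonal least squares," *IEEE Trans. Inf. Theory*, vol. 59, no. 5, 2013.

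[6] C. Herzet, A. Drémeau, and C. Soussen, "Relaxed recovery conditions for OMP/OLS by exploiting both coherence and decay," *IEEE Trans. Inf. Theory*, vol. 62, no. 1, 2016.

[7] L. Lu, W. Xu, Y. Wang, and Z. Tian, "Recovery conditions of sparse signals using orthogonal least squares-type algorithms," arXiv:2201.04914, 2022.

[8] M. Hayashi, "Optimal sequence of quantum measurements in the sense of Stein's lemma in quantum hypothesis testing," *J. Phys. A*, vol. 35, 2002.

[9] T. T. Cai and L. Wang, "Orthogonal matching pursuit for sparse signal recovery with noise," *IEEE Trans. Inf. Theory*, vol. 57, no. 7, 2011.

[10] T. Strohmer and R. W. Heath, "Grassmannian frames with applications to coding and communication," *Appl. Comput. Harmon. Anal.*, vol. 14, 2003.

[11] R. Calderbank, A. Thompson, and Y. Xie, "On block coherence of frames," *Appl. Comput. Harmon. Anal.*, vol. 38, 2015.

[12] F. Kubo and T. Ando, "Means of positive linear operators," *Math. Ann.*, vol. 246, 1980.

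[13] F. Hansen and G. K. Pedersen, "Jensen's inequality for operators and Löwner's theorem," *Math. Ann.*, vol. 258, 1982.

[14] R. Bhatia, *Matrix Analysis*. Springer, 1997.

[15] R. L. Schilling, R. Song, and Z. Vondraček, *Bernstein Functions: Theory and Applications*, 2nd ed. De Gruyter, 2012.
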